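# Forecast-Free Dispatch of a Lossless BESS Network with a Switching Utility Grid: Power Headroom Gives a Size-Independent Storage Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal cost (MC) consensus dispatches battery energy storage systems (BESSs) one period at a time, although batteries run empty or full. This article asks how much larger they must be for a scheme without forecasts to keep the supply-demand balance whenever a clairvoyant schedule can. The model has symmetric power ratings and no losses, line limits or wear costs, and the current total demand is known.

Let the power ratings be raised by a factor $1+\varepsilon$. Firstly, an energy factor $O(L+\varepsilon^{-1}\ln(2/\varepsilon))$ suffices for every network, under arbitrary switching of a utility grid (UG) with $L$ known tariff levels. The bill exceeds the clairvoyant bill by at most a constant independent of the horizon. Secondly, in the isolated mode the optimal worst-case factor is $\varepsilon^{-1/2+o(1)}$, provided that the ratio of total to smallest rating is polynomially bounded in $1/\varepsilon$. Finally, MC consensus with fixed monotone local curves needs a worst-case factor exponential in the number of BESSs, for any fixed power headroom.

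## I. Introduction

### A. Background

A BESS network trades with the UG while connected, and carries the whole imbalance while isolated. Its members differ in power rating and in energy capacity. Their operator must divide the present demand among them without knowing the next surplus, deficit or disconnection. A poor division leaves a powerful battery empty or full just when it is needed.

### B. Literature Review and Motivation

MC consensus [2] is a standard method for distributed economic dispatch (ED). Zhang et al. [1] combine it with reset controllers, aiming at supply-demand balance under UG switching and time-phased prices. Their model has no state of charge (SoC), and the exit of a depleted BESS appears only as an external event in a simulation. Yet such exits are caused by earlier dispatch decisions. Whether balance can be guaranteed therefore depends on the dispatch rule, however fast the consensus converges.

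*1) On the value of foresight.* If batteries only discharge, one causal rule serves every feasible demand [3]. Such a rule need not exist with availability windows [4], and absorbing and releasing energy can make conflicting demands on a fleet [5]. Li et al. [6] call the resulting overhead the price of causality and compute it by linear programming for a class of battery fleets. Scheduling rules and realizable aggregate models for heterogeneous fleets appear in [7], [8].

*2) On online control.* Regret against a class of fixed storage policies is bounded in [9]. In adversarial routing, balancing rules keep buffers bounded even at full load [10].

I know of no earlier storage bound that holds with arbitrarily small power headroom, uniformly over all fleets and horizons.

### C. Statement of Contribution

Let the energy capacities be multiplied by $\alpha$ and the power ratings by $\beta$. Let $\Gamma$ be the total rating divided by the smallest rating. The following results hold in the lossless model of Section II.

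1. For $\beta=1+\varepsilon$, the factor $\alpha=O(L+\varepsilon^{-1}\ln(2/\varepsilon))$ guarantees balance and bounded excess bill under arbitrary UG switching. It does not depend on the number or the parameters of the BESSs (Theorem 1).
2. For $\beta=1+\varepsilon$ in the isolated mode, $\alpha=\varepsilon^{-1/2}(\Gamma/\varepsilon)^{o(1)}$ suffices (Theorem 2). Every causal scheme needs $\alpha=\Omega(\varepsilon^{-1/2})$ on a certain network with $\Gamma\le1/\varepsilon$ (Theorem 4).
3. On a certain network of $n+1$ BESSs, every MC consensus rule with fixed monotone curves needs $\alpha\ge c\beta^{-2}e^{n/(96\beta^2)}$ (Theorem 3).

The main design idea is that the SoC of a unit determines the *rank* of its MC among slower units, rather than its value.

Several tools are borrowed. Comparison with an unknown offline schedule follows the tradition of [10]. Lemma 1 is a form of Blackwell's comparison theorem [11], and its curve is equivalent to the capacity curve of [3]. The rounding in Lemma 2 resembles the discretization of $K$-functionals [12]. Encoding an order by insertion positions is the classical Lehmer code. Merging light nodes of an interval tree comes from quantile summaries [13].

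### D. The Organization of This Article

Section II gives the model and a normal form. Section III designs and analyzes two schemes. Section IV constructs two worst-case networks, and Section V concludes.

## II. Preliminaries

### A. A BESS Network with a Switching UG

BESS $i$ has power rating $p_i>0$ and energy capacity $2e_i>0$. Its *duration* is $e_i/p_i$. Its state is the net energy it has delivered, starting from half charge. Put $\Gamma=\sum_ip_i/\min_ip_i$.

A *profile* is a finite sequence $(D^t,g^t,\rho^t)$ of net demands $D^t\in\mathbb R$, switching signals $g^t\in\{0,1\}$ and prices $\rho^t$. The prices belong to a known set $\{\rho_1<\dots<\rho_L\}$. The UG buys or sells any amount at the current price when $g^t=1$.

An $(\alpha,\beta)$*-schedule* consists of outputs $u_i^t$ and states $x_i^t$ such that

$$x_i^0=0,\quad x_i^{t+1}=x_i^t+u_i^t,\quad |x_i^t|\le\alpha e_i,\quad |u_i^t|\le\beta p_i,$$

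$$\sum_iu_i^t=D^t\quad\text{whenever }g^t=0 .$$

Its *bill* is $\sum_tg^t\rho^t(D^t-\sum_iu_i^t)$. A profile is *feasible* if it has a $(1,1)$-schedule. Such a schedule is called *clairvoyant*, and its states and outputs are written $y$ and $w$.

### B. Control Objectives

**Definition 1.** A *scheme* chooses $u^t$ from the network parameters and the profile up to period $t$. It *serves* the network with factors $(\alpha,\beta)$ if it produces an $(\alpha,\beta)$-schedule for every feasible profile. Serving *in the isolated mode* refers only to profiles with $g\equiv0$.

**Definition 2.** A *fixed-curve rule* is a scheme of the form

$$u_i^t=\varphi_i(\lambda^t,x_i^t),\qquad|\varphi_i|\le\beta p_i,$$

where $\varphi_i$ is nondecreasing in $\lambda$ and nonincreasing in $x_i$. The curves may be tuned to the network. The common MC $\lambda^t$ may be selected in any causal way.

Definition 2 includes the lossless output rule of [1] at consensus. It allows an added MC term that rises as the battery empties, and cut-offs at the SoC limits. It also includes rules that level the SoC.

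**Remark 1.** The schemes below need only the network parameters and the three numbers $(D^t,g^t,\rho^t)$. Once these are shared, every agent can run its own copy. Errors and transients of the communication layer are not modeled.

### C. Comparison of Networks

Associate with a network the concave curve $\Phi(\theta)=\sum_i\min(e_i,p_i\theta)$, $\theta\ge0$.

**Lemma 1.** *Let the networks $(e_k',p_k')$ and $(e_i,p_i)$ have curves $\Phi'\le\Phi$. Then there are shares $\gamma_{ik}\ge0$ with*

$$\sum_i\gamma_{ik}=1,\qquad\sum_k\gamma_{ik}e'_k\le e_i,\qquad\sum_k\gamma_{ik}p'_k\le p_i .$$

*Hence $u_i=\sum_k\gamma_{ik}u'_k$ turns every $(\alpha,\beta)$-schedule of the first network into one of the second, with the same total output.*

*Proof.* By linear programming duality, it suffices to show for all $a_i,b_i\ge0$ that

$$\sum_kp_k'\,f(e'_k/p'_k)\le\sum_i(a_ie_i+b_ip_i),\qquad f(T)=\min_i(a_iT+b_i).$$

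The function $f$ is nonnegative, nondecreasing and concave. On the finitely many durations of the two networks, it therefore equals a nonnegative combination of functions $T\mapsto\min(T,\theta)$. Since $\Phi'\le\Phi$, the left side is at most $\sum_ip_if(e_i/p_i)$, which is at most the right side. ∎

**Lemma 2.** *Let $Q\ge3$ and $0<\varepsilon\le1$. Every network has an associated virtual network with units $(\hat e_k,\hat p_k)$, $k=1,\dots,N$, such that, with $P_k=\sum_{j\le k}\hat p_j$,*

$$\sum_{l>k}\hat e_l\le\frac{\hat e_k}{Q-1},\qquad P_{k-1}\le\frac{P_k}{1+\varepsilon},\qquad P_N\le2\Gamma P_1,\qquad\sum_k\hat e_k\le Q\sum_ie_i .\tag{1}$$

*Every clairvoyant schedule has a virtual counterpart with the same total output. A scheme serving the virtual network with factors $(\alpha,\beta)$ gives a scheme serving the real one with factors $(Q\alpha,(1+\varepsilon)\beta)$ and the same total output. This also holds in the isolated mode.*

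*Proof.* We have $\Phi(\theta)=\min_j(a_j+b_j\theta)$. Here $a_j$ is the sum of the $e_i$ of the $j\ge0$ BESSs of shortest duration, and $b_j$ is the total rating of the others.

Round each positive $a_j$ up to an integer power of $Q$, and each positive $b_j$ up to an integer power of $1+\varepsilon$. The resulting minimum $\hat\Phi$ lies between $\Phi$ and the curve of the network $(Qe_i,(1+\varepsilon)p_i)$.

The function $\hat\Phi$ is the curve of a network with one unit per kink. The rating $\hat p_k$ is the drop in slope, and $\hat e_k$ is the rise in intercept. Number the kinks from right to left. The slopes $P_k$ are then distinct powers of $1+\varepsilon$ between $\min_ip_i$ and $2\sum_ip_i$. The intercepts $\sum_{l\ge k}\hat e_l$ are distinct powers of $Q$, at most $Q\sum_ie_i$. This gives (1). The remaining claims follow from Lemma 1, applied twice. ∎

## III. Ranked MC Schemes for a BESS Network

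This section works with the virtual network, drops the hats, and takes $\beta=1+\varepsilon\le2$. Unit 1 is the slowest. By (1),

$$p_k\ge\varepsilon P_k/2 .\tag{2}$$

At the end of each main proof, $\varepsilon$ is replaced by $\varepsilon/3$. The real power factor is then $(1+\varepsilon/3)^2\le1+\varepsilon$.

### A. Ranks and a Potential Function

In period $t$, a scheme simulates continuous time $s\in[t,t+1]$ with the current data and applies the average outputs. Clairvoyant states are interpolated linearly.

Let $\nu\in\mathbb R^N$ be a vector of hypothetical MCs. Unit $k$ has a multiset $\mathcal M_k$ of $M_k$ *markers*, which are Lipschitz functions of $\nu_1,\dots,\nu_{k-1}$. The number $M_k$ is fixed, but the markers may depend on the current ranks, defined next.

Let $\tau_k$ be the largest integer power of 2 not exceeding $e_k/(2P_k)$. At each multiple of $\tau_k$, the *rank* $r_k$ is reset to an integer $r\in\{0,\dots,M_k\}$ minimizing

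$$|x_k-8e_k(2r-M_k)| .$$

Between resets, $x_k$ moves by at most $e_k$. Also, $\tau_j$ is a multiple of $\tau_k$ for $j\le k$.

Call $\nu$ *consistent* if every $\nu_k$ lies weakly between the $r_k$-th and $(r_k+1)$-th smallest values of its markers. The 0-th value is $-\infty$ and the $(M_k+1)$-th is $+\infty$. The schemes never compute $\nu$. They choose outputs that are good for all consistent $\nu$ at once.

Fix a clairvoyant schedule. Put $d=x-y$, and let $R$ be the bill of the scheme minus the clairvoyant bill. Then

$$\frac{\mathrm d}{\mathrm ds}(R+\nu\cdot d)=\sum_k(\nu_k-\lambda)(u_k-w_k),\tag{3}$$

where $\lambda=\rho$ if $g=1$, and $\lambda$ is arbitrary if $g=0$.

Call unit $k$ *correct* if $(\nu_k-\lambda)u_k=-\beta p_k|\nu_k-\lambda|$. Its term in (3) is then at most $-\varepsilon p_k|\nu_k-\lambda|$. Any term is at most $3p_k|\nu_k-\lambda|$.

Define

$$H(\nu,s)=\sum_kH_k+G(\nu,s),\qquad H_k=8e_k\sum_{\mu\in\mathcal M_k}|\nu_k-\mu(\nu)| ,$$

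where $G\ge0$ is continuous in $\nu$ and affine in $s$ between resets.

**Lemma 3.** *Suppose that*

*(a) $H-H_k$ is $4e_k$-Lipschitz in $\nu_k$, for every $k$;*

*(b) at every consistent $\nu$, the quantity (3) is at most $\partial G/\partial s$;*

*(c) for every $\nu$, the function $H(\nu,\cdot)$ has no downward jumps.*

*Then, at all times, $R\le H(0,s)$ and $|x_k|\le(8M_k+5)e_k$.*

*Proof.* Only finitely many markers can occur. Choose $B_1,\dots,B_N$ successively, as large as desired, so that all markers of unit $k$ lie in $[-B_k,B_k]$ on the box $\prod_j[-B_j,B_j]$. Let $V(s)$ be the maximum of $R+\nu\cdot d-H$ over this box.

Every maximizer is consistent. Indeed, suppose that $\nu_k$ exceeds its $(r_k+1)$-th marker. Then $r_k<M_k$, so the reset rule and $|y_k|\le e_k$ give

$$d_k\le8e_k(2r_k-M_k+1)+2e_k .$$

A small decrease of $\nu_k$ stays in the box and lowers $H_k$ at rate at least $8e_k(2r_k+2-M_k)$. By (a), the objective rises at rate at least $(8-2-4)e_k>0$, a contradiction. The other side is symmetric.

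Between resets and period boundaries, $V$ is Lipschitz. Wherever $V$ is differentiable, its derivative equals that of the objective at a maximizer, which is nonpositive by (b). By (c), $V$ has no upward jumps. Thus $V(s)\le V(0)\le0$.

Since the box is arbitrarily large, $R+\nu\cdot d\le H(\nu,s)$ for all $\nu$. Taking $\nu=0$ bounds $R$. Letting $\nu_k\to\pm\infty$ gives $|d_k|\le(8M_k+4)e_k$. ∎

Below, *merit-order dispatch* along a list gives $u_k=\beta p_k$ to the units before one marginal unit, and $u_k=-\beta p_k$ to those after it. The marginal unit and its output are chosen to meet the demand.

### B. A Scheme for Arbitrary UG Switching

Take $Q=3$ and $m=\lceil\ln(6/\varepsilon^2)/\ln(1+\varepsilon)\rceil$. By (1) and (2),

$$P_{k-m}\le\varepsilon^2P_k/6\le\varepsilon p_k/3\qquad(k>m).\tag{4}$$

The markers of unit $k$ are the $L$ tariffs and the $\nu_j$ with $\max(1,k-m)\le j<k$.

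Start with the list of tariffs in increasing order. For $k=1,\dots,N$, insert unit $k$ after the first $r_k$ entries, and then delete unit $k-m$ if $k>m$. The outputs are as follows.

- If $g=1$, set $u_k=\beta p_k$ if unit $k$ was inserted before the current tariff, and $u_k=-\beta p_k$ otherwise.
- If $g=0$ and $j\le N-m$, set $u_j=\beta p_j$ if unit $j+m$ was inserted somewhere after unit $j$, and $u_j=-\beta p_j$ otherwise. The remaining units meet the residual demand by merit-order dispatch along the final list.

The last step is possible. Feasibility gives $|D|\le P_N$, and for $N>m$, (4) gives $P_N+\beta P_{N-m}\le\beta(P_N-P_{N-m})$.

**Theorem 1.** *Let $0<\varepsilon\le1$. Every network of Section II-A is served with factors*

$$\alpha=O\big(L+\varepsilon^{-1}\ln(2/\varepsilon)\big),\qquad\beta=1+\varepsilon,$$

*where the implied constant is absolute. On every feasible profile, the bill exceeds that of any clairvoyant schedule by at most $24\sum_l|\rho_l|\sum_ie_i$.*

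*Proof.* Apply Lemma 3 with $G=0$. Condition (c) is trivial, and (a) follows from $8\sum_{l>k}e_l\le4e_k$.

For (b), let $\nu$ be consistent. By induction on $k$, the values are nondecreasing along every list. If $g=1$, all units are therefore correct.

If $g=0$, let $\lambda$ be the value $\nu_k$ of the marginal unit. The units in the final list are correct. If an earlier unit $j$ is incorrect, then $\nu_j$ lies between $\lambda$ and $\nu_{j+m}$, so

$$|\nu_j-\lambda|\le|\nu_{j+m}-\lambda| .$$

Charge unit $j$ to the first correct unit among $j+m,j+2m,\dots$. The terms charged to a correct unit $k$ total at most $3P_{k-m}|\nu_k-\lambda|$. By (4), its own negative term cancels them. So (3) is nonpositive.

Lemma 3 gives $|x_k|\le(8(m+L)+5)e_k$ and $R\le8\sum_l|\rho_l|\sum_ke_k$. Lemma 2 transfers both bounds to the real network. ∎

### C. A Square-Root Scheme for the Isolated Mode

The first scheme uses about $1/\varepsilon$ markers per unit, because it sorts that many units exactly. However, the cost of a sorting error in (3) is a product of the misplaced rating and the MC difference. The second scheme makes each factor of relative size about $\sqrt\varepsilon$.

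*Parameters.* Let $\Lambda$ be the larger of $4\Gamma/\varepsilon$ and a sufficiently large absolute constant. By (1) and (2), $p_k\ge P_N/\Lambda$, so $N\le\Lambda$. Put

$$q=\big\lceil e^{\sqrt{\ln\Lambda\,\ln\ln\Lambda}}\big\rceil,\quad Q=q^3,\quad b=\lceil20\log_2\Lambda\rceil,\quad\Delta=6bq,$$

$$\ell=\lceil5\log_q\Lambda\rceil,\quad A=\sqrt{16(\ell+1)/\varepsilon},\quad h=\lceil\log_qA\rceil .$$

For a vector $\nu$, write $W=\max_k\nu_k-\min_k\nu_k$ and $S=\min_\lambda\sum_kp_k|\nu_k-\lambda|$. The two extreme units show that

$$P_NW\le\Lambda S .\tag{5}$$

*Markers.* Divide the units $2,\dots,N$ into consecutive batches of size $b$, the last possibly shorter. Batch $v$ uses a tree $\mathcal T_v$. Its nodes are intervals whose endpoints are functions of $\nu$. For every $\nu$, the children of a node subdivide it from left to right. Endpoints keep their formal order even when their values coincide. Both $\mathcal T_1$ and $\mathcal T_2$ consist of the single node $[\nu_1,\nu_1]$.

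Unit 1 has no markers. The markers of a unit $k$ in batch $v$ are:

- the endpoints in $\mathcal T_v$;
- the $\nu_j$ with $j<k$ in batches $v-1$ and $v$;
- copies of $\nu_1$, namely one copy if $v\le2$, and otherwise enough to bring the total to the number $M$ of Lemma 5.

As before, the scheme keeps the markers in a list and inserts each unit at its rank. The initial list is (left endpoint, unit 1, right endpoint). The copies of $\nu_1$ form one entry with multiplicity. A unit whose rank falls among them goes immediately after that entry.

*Updating the tree.* Suppose that batch $v\ge2$ has been inserted and another batch follows. Let $z_1\le z_2\le\cdots$ be the sorted values $\nu_j$ of unit 1 and of batches $v-1$ and $v$. The following steps produce $\mathcal T_{v+1}$. They also give each unit of batch $v-1$ a *home*, which is a node or an endpoint.

1. If the list places such a unit in a leaf, that leaf becomes its home.

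2. If the list places some such unit outside the root $[a,a']$, create a new root. Its children are:
   - the old root;
   - the intervals cut out on its left by the points $\min(z_i,a)$, and on its right by the points $\max(z_i,a')$;
   - $q$ further intervals of length $4\omega$ on each side, where $\omega$ is the maximum minus the minimum of $\nu$ over all units inserted so far.

   Each unit of batch $v-1$ outside the old root takes as its home the new endpoint made from its own $z_i$ on its own side.

3. For a node $J$, let $p(J)$ be the total rating of the units whose home is $J$, a descendant of $J$, or an endpoint formally inside $J$. Let $\pi(J)$ be the smaller of the total ratings with homes weakly to the left and weakly to the right of $J$. Call $J$ *light* in any of these cases:
   - $p(J)=0$;
   - $J$ has depth at least $\ell$;
   - $J$ has an $h$-th ancestor $J'$, and $p(J)\le\pi(J')/A$.

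4. For each topmost light node $J$, delete its descendants and make $J$ the home of all units counted in $p(J)$. Then split each remaining leaf that is not light. To do so, cut it at the points $z_i$ clipped to it, and divide each piece into $q$ equal children. Each unit of batch $v-1$ in a split leaf moves its home to its own cut point. Older units keep their homes.

The list tells which unit supplies each $z_i$ and on which side of each old endpoint it lies. Hence each new cut point can be entered next to the entry it equals. The other new endpoints go between or beyond the cut points, in their formal order. Deleted endpoints and batch $v-1$ then leave the list.

Every node has at most $\Delta$ children. Note that **the endpoint functions of $\mathcal T_{v+1}$ depend only on the ranks in batches up to $v-1$.** Batch $v$ enters them only through the continuous functions $z_i$ and $\omega$.

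*Dispatch.* After the last batch, put each unit that has a home back in the list. It goes next to its home if that is an endpoint, and next to the left endpoint of its home otherwise. Apply merit-order dispatch to all units.

**Lemma 4.** *For consistent $\nu$, the quantity (3) is at most $-\varepsilon S/2$.*

*Proof.* By induction, the values are nondecreasing along the list, and each home contains the value of its unit.

Next, $\nu_1$ lies in the middle third of the root, the root has length at most $12qW$, and each child is at most $1/q$ as long as its parent. Only Step 2 needs checking. A unit outside the old root shows that this root has length at most $3\omega$. Its hull with the $z_i$ then has length at most $4\omega$. Adding length $4q\omega$ on each side gives all three claims.

Every light node satisfies

$$p(J)\,|J|\le S/A^2 .\tag{6}$$

At depth at least $\ell$, this follows from $|J|\le12qW\Lambda^{-5}$ and (5). In the third case of Step 3, it follows from $|J|\le|J'|/A$ and $\pi(J')|J'|\le S$.

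In a completed update, only light nodes gain residents. So for every node $J$, the total rating with home exactly $J$, multiplied by $|J|$, is at most $S/A^2$.

Let $\tilde\nu_j$ be the value at which unit $j$ stands in the final list. Let $\lambda$ be this value for the marginal unit. If unit $j$ is incorrect, then $\lambda\ne\nu_j$ lies between $\tilde\nu_j$ and $\nu_j$. Its home is therefore a node $J$ of positive length containing $\lambda$, and its term in (3) is at most

$$-\varepsilon p_j|\nu_j-\lambda|+4p_j|J| .$$

At each depth $0,\dots,\ell$ there are at most two such nodes. Hence (3) is at most $-\varepsilon S+8(\ell+1)S/A^2=-\varepsilon S/2$. ∎

**Lemma 5.** *There is a number $M=\varepsilon^{-1/2}q^{O(1)}$ such that, whatever the ranks, each unit has fewer than $M$ markers other than copies of $\nu_1$.*

*Proof.* Every internal node of an updated tree was non-light in Step 3. We count the non-light nodes of one depth less than $\ell$. If the depth is less than $h$, there are at most $\Delta^h$.

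Otherwise, list them from left to right as $J_1,J_2,\dots$, and put

$$s_i=\sum_{i'<i}p(J_{i'}),\qquad s_i'=\sum_{i'>i}p(J_{i'}) .$$

Fix $\sigma>0$. The nodes with $s_i\le s_i'$ and $\sigma\le s_i<2\sigma$ form a consecutive run. At most $2\Delta^h$ of them share their $h$-th ancestor with the first or last node of the run.

Every other node $J$ of the run has $\pi(J')\ge\sigma$, and hence $p(J)>\sigma/A$. The ratings of these nodes total less than $\sigma$, so there are fewer than $A$ of them.

Nonzero $s_i$ lie in $[P_N/\Lambda,P_N]$, so $O(\ln\Lambda)$ values of $\sigma$ cover them. The case $s_i'\le s_i$ is symmetric. The number of endpoints is therefore $O(\ell\Delta(A+\Delta^h)\ln\Lambda)$. Finally, $\Delta^h\le(6b)^hqA$, and $(6b)^h=q^{O(1)}$ by the choice of $q$. There are at most $2b$ further markers. ∎

**Theorem 2.** *Let $0<\varepsilon\le1$ and $\Lambda_0=16\Gamma/\varepsilon$. In the isolated mode, every network of Section II-A is served with factors*

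$$\alpha\le\varepsilon^{-1/2}\exp\Big(C\sqrt{\ln\Lambda_0\,\ln\ln\Lambda_0}\Big),\qquad\beta=1+\varepsilon,$$

*where $C$ is an absolute constant.*

*Proof.* We first bound the sensitivity of the markers. If only $\nu_j$ changes, by $\delta$, the absolute changes of all markers of a unit $k>j$ sum to at most $c_{kj}|\delta|$, with $c_{kj}$ as follows.

If $j$ lies in the batch of $k$ or in the preceding batch, take $c_{kj}=10q^2$. Indeed, only the last update can involve $\nu_j$. The split leaves do not overlap, so their clipped cut points move by at most $|\delta|$ in total, and all their new endpoints by at most $q|\delta|$. In Step 2, the cut points move by at most $2|\delta|$ in total, and each of the $2q$ outer endpoints by at most $(1+4q)|\delta|$. The same value of $c_{kj}$ serves when $j=1$ and $k$ lies in the first two batches.

In all other cases $k-j>b$, and we take $c_{kj}=\Lambda^3$. Indeed, sorting, clipping and interpolation do not increase a Lipschitz bound of at least 1 in the maximum norm. Each use of Step 2 adds at most $8q$. So every marker is $9q\Lambda$-Lipschitz, and there are $M\le\Lambda$ of them.

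By (1), and since $\Lambda$ is large,

$$\sum_{k>j}e_kc_{kj}\le\Big(\frac{10q^2}{Q-1}+\Lambda^32^{-b}\Big)e_j\le\frac{e_j}{100} .\tag{7}$$

For $k$ in a batch $v\ge3$, let $f(k)$ be the last unit of batch $v-2$. The markers of $k$ change only at multiples of $\tau_{f(k)}$. Let $\chi_k(s)$ jump to 1 at these instants and fall linearly to 0 between them. Summing over these $k$, put

$$G(\nu,s)=16\sum_k\chi_k(s)\,e_k\sum_{j<k}c_{kj}|\nu_j-\nu_1| .$$

We check the conditions of Lemma 3.

(a) For $j\ge2$, the Lipschitz constant of $H-H_j$ in $\nu_j$ is at most $24e_j/100$ by (7). For $j=1$, it is at most $8e_1/100+16\Lambda^42^{-b}e_1$.

(b) We have $e_k/\tau_{f(k)}\le4P_Ne_k/e_{f(k)}\le4P_N2^{-b}$. Thus, by (5),

$$-\partial G/\partial s\le64\Lambda^52^{-b}P_NW\le\varepsilon S/2 .$$

Lemma 4 now gives the condition.

(c) Every marker equals $\nu_1$ at the constant vector $(\nu_1,\dots,\nu_1)$. Hence, for all ranks and all $\nu$,

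$$\Big|H_k-8Me_k|\nu_k-\nu_1|\Big|\le8e_k\sum_{j<k}c_{kj}|\nu_j-\nu_1| .$$

Any jump of $H_k$ is therefore covered by the simultaneous jump of $\chi_k$.

Lemmas 2, 3 and 5 give $\alpha\le Q(8M+5)=\varepsilon^{-1/2}q^{O(1)}$. ∎

## IV. Some Worst-Case Networks

Both cases concern real networks in the isolated mode. In each, a random clairvoyant schedule defines the demand $D^t=\sum_iw_i^t$. As before, $d=x-y$, so $\sum_id_i=0$.

### A. Case 1. Fixed MC Curves

**Theorem 3.** *For every $n\ge1$ and $\beta\ge1$ there is a network of $n+1$ BESSs with the following property. Any fixed-curve rule serving it in the isolated mode with factors $(\alpha,\beta)$ has*

$$\alpha\ge c\,\beta^{-2}\exp\big(n/(96\beta^2)\big),$$

*where $c>0$ is an absolute constant.*

The common MC must tell each slow BESS which way to move. The proof shows that it can carry only $\ln\alpha+O(\ln2\beta)$ nats of this information.

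*Proof.* We may assume $\alpha\le e^n$.

*The network.* Put $E=\lceil128\beta\rceil$. BESS 0 has $e_0=E$ and $p_0=2E$. For $t\ge1$, its clairvoyant states $y_0^t$ are independent and uniform on the integers in $[-E,E]$.

For $j=1,\dots,n$, put $p_j=(48(\beta+1))^{-j}$ and $e_j=3p_jT_j$. Here $T_0=1$, and $T_j$ is a multiple of $6T_{j-1}$ with

$$p_jT_j\ge8(e^n+1)\sum_{i<j}e_i .$$

In the clairvoyant schedule, BESS $j$ repeats a *$j$-cycle*. It outputs $p_j$ for $3T_j$ periods and then $-p_j$ for $3T_j$ periods. The horizon is one $n$-cycle.

Let $Z^t$ be the half-open unit grid square containing $(x_0^t,u_0^t)$. Since $|u_0-w_0|\le(\beta+1)\sum_{j\ge1}p_j\le1$, it takes at most $32\alpha E^2$ values.

Condition on $y_0$ up to time $t-1$. In each coordinate, $(x_0^t,u_0^t)$ is within 1 of

$$(d_0^{t-1}+y_0^t,\;y_0^{t+1}-y_0^t).$$

So each square has conditional probability at most $9/(4E^2)$. The possible squares lie on at most $14E$ diagonals of direction $(1,1)$.

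*Two parts of a cycle have different laws.* Fix a $j$-cycle and condition on $y_0$ up to its start. Between any two of its instants, $d_j$ changes by at most

$$2(\alpha+1)\sum_{i<j}e_i+6T_j(\beta+1)\sum_{i>j}p_i\le p_jT_j/2 .$$

Divide the cycle into six equal parts. Let $\mathbb P_a$ denote conditional probability with $t$ uniform in part $a$. Let $x^*$ be the value of $d_j$ at the start of the cycle plus $3p_jT_j/2$.

In part 3, we have $x_j\ge x^*$, and $u_j$ averages at least $p_j/2$. In part 6, we have $x_j\le x^*$, and $u_j$ averages at most $-p_j/2$. By monotonicity in the state, the averages of $\varphi_j(\lambda^t,x^*)$ on these two parts differ by at least $p_j$.

This function of $\lambda$ is nondecreasing, with values in $[-\beta p_j,\beta p_j]$. Integrating over its level sets gives an upper half-line $U$ such that

$$\mathbb P_3(\lambda\in U)-\mathbb P_6(\lambda\in U)\ge1/(2\beta).$$

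Put $\psi(x)=\inf_{\lambda\in U}\varphi_0(\lambda,x)$, a nonincreasing function. Then $\lambda\in U$ implies $u_0\ge\psi(x_0)$, and $\lambda\notin U$ implies $u_0\le\psi(x_0)$.

Thus $Z$ determines whether $\lambda\in U$, except on squares that meet both of these regions. Each diagonal contains at most one such square, so their total probability is at most $32/E\le1/(4\beta)$. The laws of $Z$ under $\mathbb P_3$ and $\mathbb P_6$ therefore have total variation distance at least $1/(4\beta)$.

*Entropy accumulates.* Let $\mathcal H_j$ be the least entropy of $Z^t$, with $t$ uniform in a $j$-cycle, over all such cycles and all histories up to their start. Put $\mathcal H_0=0$.

For $j\ge2$, each part of a $j$-cycle is a union of $(j-1)$-cycles. By concavity of entropy, the law of $Z$ on each part has entropy at least $\mathcal H_{j-1}$. For $j=1$ this is trivial.

The entropy of a mixture exceeds the mean entropy of its components by their mean divergence from the mixture. Pinsker's inequality [14] and the triangle inequality therefore give

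$$\mathcal H_j\ge\mathcal H_{j-1}+\frac16\Big(\frac1{4\beta}\Big)^2 .$$

Hence $\ln(32\alpha E^2)\ge\mathcal H_n\ge n/(96\beta^2)$. ∎

**Remark 2.** With $\beta=2$, Theorem 1 serves these same networks in the isolated mode with an absolute constant $\alpha$. Faster consensus alone cannot close this gap, since Definition 2 already grants exact consensus in every period.

### B. Case 2. Arbitrary Causal Schemes

**Theorem 4.** *There is an absolute $c>0$ such that, for all sufficiently small $\varepsilon$, some network with $\Gamma\le1/\varepsilon$ has the following property. Any scheme serving it in the isolated mode with factors $(\alpha,1+\varepsilon)$ has $\alpha\ge c\,\varepsilon^{-1/2}$.*

*Proof.* Put $K=\lfloor\varepsilon^{-1/2}/500\rfloor\ge4$ and $n=14K^2$. We may assume $\alpha\le K$.

We use a fact about the simple random walk from 0, stopped at $\pm K$, whose mean duration is $K^2$. By the gambler's ruin formula, it reaches any level $\zeta$ with $|\zeta|\le K/2$ with probability at least $2/3$. From there it returns with probability $1-K/(K^2-\zeta^2)$. Hence

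$$\mathbb P(\text{at least }K\text{ visits to }\zeta)\ge\tfrac23\big(1-\tfrac4{3K}\big)^{K-1}\ge\tfrac17 .\tag{8}$$

*The network.* BESS 0 has $e_0=p_0=K$. For $i=1,\dots,n$, put $p_i=1$ and $e_i=2T_i$. Here $T_1=4K(2K+1)$, and for $j\ge2$, $T_j$ is a multiple of $2T_{j-1}$ with

$$T_j\ge2n(K+1)\sum_{i<j}e_i .$$

Thus $\Gamma=n+K\le1/\varepsilon$.

For $j\ge2$, let $\sigma_j\in\{-1,1\}$ change sign every $T_j$ periods. Put $o_1=0$ and $o_i=\sigma_2+\dots+\sigma_i$. Divide the horizon $2T_n$ into blocks of length $T_1$. In a uniformly chosen block, $o_1,\dots,o_n$ is a simple random walk.

*The clairvoyant schedule.* Each period has a *level* $\zeta\in\{-K,\dots,K\}$. BESS $i\ge1$ is *tied* if $\zeta+o_i=0$, and otherwise outputs $w_i=\operatorname{sgn}(\zeta+o_i)$. Tied BESSs and BESS 0 output zero unless specified below. A level is *active* if at least $K$ BESSs are tied there.

In each block, run an independent walk from 0 until it hits $\pm K$. Consider a step $\xi=\pm1$ from an active level $\zeta$ that is among the first $K$ steps from that level. Such a step produces two periods.

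- In a *hiding* period at level $\zeta$, each of $K$ tied BESSs outputs $\xi$, and BESS 0 outputs $-K\xi$. The demand does not depend on $\xi$.
- In the next period, at level $\zeta+\xi$, BESS 0 outputs $K\xi$.

Other steps produce no periods. So far each level has at most $3K$ periods. Complete the block by sweeping from $-K$ to $K$, bringing each level to exactly $4K$ periods. During the sweep, the tied BESSs undo their outputs from the hiding periods.

The net output of BESS $i\ge1$ over a block is $4K\sum_\zeta\operatorname{sgn}(\zeta+o_i)$, an odd function of $o_i$. So $y_i$ vanishes at the multiples of $2T_i$, and the schedule is clairvoyant.

*Comparison with the scheme.* Put $\delta=u-w$. Since $\sum_{i\ge0}\delta_i=0$,

$$\zeta w_0=\zeta u_0+\sum_{i\ge1}(\zeta+o_i)\delta_i+\sum_{j\ge2}\sigma_j\sum_{i<j}\delta_i .\tag{9}$$

We estimate the expected time average of each term.

On the left, each pair of periods produced by the walk contributes $K$. By (8) and Markov's inequality, each level with $|\zeta|\le K/2$ is active in a fraction at least $1/7-K^2/n=1/14$ of the blocks. By (8) again, a block contains at least $K^2/98$ pairs on average. Since $T_1\le12K^2$, the left side averages at least $K/1200$.

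For the first term on the right, sum by parts over a block, letting the level start and finish at 0. Each increment of the level is multiplied by the current value of $-x_0$. For a step of the walk, this state is determined before the demand reveals the step. These terms are bounded martingale differences, and the walk has finite mean duration, so their sum has mean zero. The other increments have total size at most $5K$. So the first term averages at most $5\alpha K^2/T_1\le\alpha$.

The second term is at most $\varepsilon\sum_i|\zeta+o_i|$, which averages at most $\varepsilon n(K+\sqrt n)\le70\varepsilon K^3$.

Between sign changes of $\sigma_j$, the time sum of $\sum_{i<j}\delta_i$ has absolute value at most $2(K+1)\sum_{i<j}e_i\le T_j/n$. So the third term averages at most 1.

Consequently $\alpha\ge K/1200-70\varepsilon K^3-1\ge K/2000-1$. ∎

Theorems 2 and 4 together determine the exponent.

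**Corollary 1.** *Fix $a\ge1$. Let $\alpha^*(\varepsilon)$ be the infimum of the $\alpha$ such that every network with $\Gamma\le\varepsilon^{-a}$ can be served in the isolated mode with factors $(\alpha,1+\varepsilon)$. Then $\alpha^*(\varepsilon)=\varepsilon^{-1/2+o(1)}$ as $\varepsilon\to0$.*

## V. Conclusions

For lossless BESSs with symmetric ratings, any fixed power headroom lets a storage margin independent of the network replace foresight. This holds under arbitrary UG switching with finitely many known tariffs, both for balance and, up to an additive constant, for the bill. Fixed local MC curves cannot provide such a margin. In the isolated mode with polynomially bounded $\Gamma$, the optimal margin follows an inverse square-root law in the headroom, up to subpolynomial factors.

Some questions remain open. For unrestricted $\Gamma$, or with UG switching and fixed $L$, the results only place the exponent between $1/2$ and $1$. The worst-case networks have very widely spread durations, and the constants are not optimized for practice. The schemes also cycle the batteries heavily, so losses and wear costs would need further ideas.
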